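# Bregman Projection Algorithms without a Common Solution: a Bound Uniform over All Separable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bregman projection algorithms, in particular those that move to the farthest of several candidates, stay bounded when the underlying problems have no common solution. For polyhedra in $\mathbb R^d$ with finitely many prescribed normals and bounded right-hand sides, we prove that they do for every separable strictly convex differentiable kernel. The bound is independent of the kernel, the order of the projections, under-relaxation and dual averaging. It rests on a fixed point theorem for discontinuous mappings. For polyhedra in a strictly convex reflexive Banach space, we prove boundedness for strongly coercive, asymptotically radial kernels that are bounded on bounded sets. Some restriction on the kernel is necessary: for a $C^\infty$ Legendre kernel on the plane, the farthest projections onto three half-planes tend to infinity.

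2020 *Mathematics Subject Classification.* 47J25, 47H10, 90C25.

*Key words and phrases.* Bregman projection, Inconsistent feasibility problem, Separable kernel, Farthest point rule, Equilibrium problem.

## 1. Introduction

Let $X$ be a real reflexive Banach space. A *kernel* is a strictly convex, Gâteaux differentiable function $f$ on an open convex subset of $X$. Its Bregman distance [8] is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The minimizer of $D_f(\cdot,x)$ over a closed convex set $C$, when it exists, is denoted by $P^f_Cx$. A common assumption is the following.

**(H)** $f:X\to\mathbb R$ is Legendre and strongly coercive, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex.

Under (H), write $[y_1,\dots,y_k]=\nabla f^*(\operatorname{conv}\{\nabla f(y_1),\dots,\nabla f(y_k)\})$ for the set of dual averages of $y_1,\dots,y_k$.

Ali and Alasan [2] recently proposed an algorithm for finding a common solution of equilibrium problems for bifunctions $g_i$, fixed point problems for mappings $S_j$, and inclusions with forward-backward operators $R_s$. With inertial parameters in $[0,1]$ and the weights suppressed, it has the form
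$$
\begin{cases}
\theta_n\in[x_n,x_{n-1}],\\
y_n^i=\arg\min_{y\in C}\{\lambda_ng_i(\theta_n,y)+D_f(y,\theta_n)\},\\
u_n^i=\arg\min_{y\in\Gamma_{n,i}}\{\lambda_ng_i(y_n^i,y)+D_f(y,\theta_n)\},\\
\bar u_n=u_n^{i_n},\quad i_n\in\arg\max_iD_f(u_n^i,\theta_n),\\
z_n\in[\bar u_n,S_j\bar u_n],\\
x_{n+1}\in[v,\bar u_n,\theta_n,z_n,R_1z_n,\dots,R_{\bar N}z_n].
\end{cases}\tag{1.1}
$$
Here $v$ is a fixed anchor and, for some $w_n^i\in\partial_2g_i(\theta_n,y_n^i)$,
$$\Gamma_{n,i}=\{y:\langle\nabla f(\theta_n)-\lambda_nw_n^i-\nabla f(y_n^i),\,y-y_n^i\rangle\le0\}.$$
The simplest method with the same selection rule is the farthest projection method for half-spaces $H_1,\dots,H_N$:
$$x_{n+1}=P^f_{H_{i_n}}x_n,\qquad i_n\in\arg\max_iD_f(P^f_{H_i}x_n,x_n).\tag{1.2}$$

In [2], as in the theory of random Bregman projections [4], boundedness is obtained by estimating $D_f(q,x_n)$ for a common solution $q$. The existence of $q$ can be destroyed by an arbitrarily small error in the data. This suggests a question.

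*If each problem is solvable but there is no common solution, do the iterates remain bounded, and how does the bound depend on $f$?*

We consider polyhedral data, because even orthogonal projections onto two convex sets can diverge when the distance between the sets is not attained.

For orthogonal projections the answer is known. Block and Levin [7] proved boundedness of the perceptron iteration, and Amaldi and Hauser [3] studied the relaxation method. Aharoni, Duchet and Wajnryb [1] treated finitely many hyperplanes, and Meshulam [11] treated affine subspaces. Extensions to polyhedra, infinite-dimensional Hilbert spaces and string averaging are due to Bauschke and Tung [5, 6] and to Reem and Censor [13]. In another direction, Stewart [15] and Todd [16] showed that a *single* projection onto a subspace is bounded uniformly over all diagonal inner products.

The kernel $\sum_je^{x_j}$ appears, in continuous time, in the persistence problem for reaction networks, through Craciun's toric differential inclusions [9]. From the preprint [12] on that problem, which we cite from memory, we take the idea of using finitely many linear functionals, each with its own tolerance. We use no result of [9] or [12], and we claim no novelty for boundedness with this particular kernel.

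The purpose of this paper is to prove the following.

1. In $\mathbb R^d$, the iterates are bounded for **every separable kernel** $f(x)=\sum_jf_j(x_j)$, with a constant that **depends only on the normals** of the polyhedra (Theorem 3.4). No growth or curvature condition is imposed on the $f_j$.
2. In a strictly convex reflexive space, they are bounded for asymptotically radial kernels that are strongly coercive and bounded on bounded sets (Theorem 3.8).
3. Assumption (H) alone is not sufficient, even for (1.2) with three half-planes (Example 5.1).

Section 4 applies the first two results to (1.1) with polyhedral data.

## 2. Preliminaries

A *polyhedron* is a nonempty intersection of finitely many closed half-spaces. A kernel on a product of open intervals in $\mathbb R^d$ is *separable* if it is a sum of functions $f_j$ of the individual coordinates. Each $f_j'$ is then strictly increasing. In statements about separable kernels, $\|\cdot\|$ is the maximum norm.

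The following optimality condition is a standard consequence of Farkas' lemma (see [14]).

**Lemma 2.1.** *Let $C=\{y:\langle a_k,y\rangle\le b_k\ \forall k\}$ and $\varphi(y)=\max_l(\langle a'_l,y\rangle-c_l)$, with finitely many $a_k,a'_l\in X^*$. Let $\lambda\ge0$, and suppose that $y$ minimizes $\lambda\varphi+D_f(\cdot,x)$ over $C\cap\operatorname{dom}f$. Then $\nabla f(x)-\nabla f(y)$ is a nonnegative combination of the $a_k$ with $\langle a_k,y\rangle=b_k$ and the $a'_l$ with $\langle a'_l,y\rangle-c_l=\varphi(y)$.*

To treat all kernels at once, we use an ordered field $\mathbb F\supseteq\mathbb R$. The example we need is an ultrapower of $\mathbb R$. Its elements are families of real numbers, identified when they agree on a member of a fixed ultrafilter and ordered in the same way.

For $0<L\in\mathbb F$, put
$$O(L)=\{w\in\mathbb F:|w|\le kL\text{ for some }k\in\mathbb N\}.$$
The *scale generated by* a nonempty set $E$ of positive elements is $\bigcup_{L\in E}O(L)$. The *standard part* of $w\in\mathbb F$ is
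$$\operatorname{st}(w)=\sup\{t\in\mathbb R:t\le w\}\in[-\infty,+\infty].$$
The integral of an $\mathbb F$-valued step function over a bounded real interval is the obvious finite sum. The next facts follow directly from these definitions.

**Lemma 2.2.**

(i) *Every scale is an order-convex real vector subspace of $\mathbb F$. Any two scales are comparable by inclusion.*

(ii) *The map $\operatorname{st}$ is nondecreasing and is real-linear on $O(1)$. It is additive whenever $\infty-\infty$ does not occur.*

(iii) *If a step function $w$ on $[a,b]$ is bounded below by an element of $O(L)$, then $\operatorname{st}\big(L^{-1}\int_a^bw\big)=\int_a^b\operatorname{st}(w/L)$.*

## 3. Main Results

Let $\mathcal A\subset X^*$ be finite and let $\rho\ge0$. Denote by
$$N_\rho(x)=\operatorname{cone}\{a\in\mathcal A:\langle a,x\rangle\ge-\rho\}$$
the set of nonnegative combinations of the indicated vectors, with $\operatorname{cone}\emptyset=\{0\}$. We call a sequence $\{x_n\}_{n\ge0}\subset\operatorname{dom}f$ an *$(\mathcal A,\rho)$-orbit* if each term satisfies at least one of the conditions

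**(O1)** $\|x_n\|\le\rho$;

**(O2)** $\nabla f(x_n)\in\operatorname{conv}\{\nabla f(x_k):k<n\}-N_\rho(x_n)$.

**Remark 3.1.** A dual average of earlier terms satisfies (O2). By Lemma 2.1, so does the Bregman projection of an earlier term onto a polyhedron $\{x:\langle a,x\rangle\le b_a,\ a\in\mathcal A\}$ with all $b_a\in[-\rho,+\infty]$. In particular, (1.2) generates an orbit for suitable $\mathcal A$ and $\rho$.

Our main tool is the following fixed point theorem, in which no continuity is assumed. For $d=1$ the mapping $T$ is nondecreasing, and the statement reduces to Tarski's theorem. The use of a minimal invariant set follows Kirk [10].

**Proposition 3.2.** *Let $Q\subset\mathbb R^d$ be nonempty and compact, and let $p_1,\dots,p_d:\mathbb R\to\mathbb F$ be strictly increasing. Suppose that $T:Q\to Q$, $F:Q\to\mathbb F$ and $P:Q\to\mathbb F^d$ satisfy, for all $r,z\in Q$ and all $j$,*

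(a) $F(z)\ge F(r)+\langle P(r),z-r\rangle$;

(b) *$p_j(s)\le P_j(r)$ for real $s<T_j(r)$, and $p_j(s)\ge P_j(r)$ for real $s>T_j(r)$.*

*Then $T$ has a fixed point.*

*Proof.* By Zorn's lemma there is a minimal nonempty compact set $Z\subset Q$ with $T(Z)\subset Z$. Suppose that $Z$ is not a singleton. Let $\prod_j[\alpha_j,\beta_j]$ be the smallest box containing $Z$, and let $\Delta$ be its largest side length.

By minimality, no nonempty proper subset of the form $Z\cap\{r_j\le s\}$ or $Z\cap\{r_j\ge s\}$ is invariant. Hence
$$
\begin{aligned}
\alpha_j\le s<\beta_j&\ \Longrightarrow\ r_j\le s<T_j(r)\ \text{ for some }r\in Z,\\
\alpha_j<s\le\beta_j&\ \Longrightarrow\ T_j(r)<s\le r_j\ \text{ for some }r\in Z.
\end{aligned}\tag{3.1}
$$
We shall construct a real function that is constant on $Z$ but increases strictly under $T$ at one point. This takes five steps.

**Step 1: Choice of a scale.** A *germ* is a triple $e=(j,s,+)$ with $\alpha_j\le s<\beta_j$, or $e=(j,s,-)$ with $\alpha_j<s\le\beta_j$. Put $I(e,\varepsilon)=(s,s+\varepsilon]$ in the first case and $I(e,\varepsilon)=[s-\varepsilon,s)$ in the second. Let $\mathcal M(e,\varepsilon)$ be the scale generated by the increments $p_j(b)-p_j(a)$, where $a<b$ lie in $I(e,\varepsilon)$.

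Compactness of the sides gives the following covering property. Whenever a number $\varepsilon_e>0$ is assigned to every germ, finitely many of the intervals $I(e,\varepsilon_e)$ cover all but finitely many points of each side. For every germ $e'$, one of these intervals, in the same coordinate, then contains $I(e',\varepsilon')$ for small $\varepsilon'$.

We claim that there is a germ $e^*$ such that
$$\forall\varepsilon>0\ \ \forall e'\ \ \exists\varepsilon'>0:\qquad\mathcal M(e',\varepsilon')\subset\mathcal M(e^*,\varepsilon).\tag{3.2}$$
Otherwise, assign to each germ $e$ a number $\varepsilon_e$ that witnesses the failure of (3.2) for $e^*=e$. Take a finite cover as above, and choose the member whose scale $\mathcal M(e,\varepsilon_e)$ is largest. For every $e'$, this scale contains some $\mathcal M(e',\varepsilon')$. That contradicts the choice of $\varepsilon_e$.

The hypotheses are preserved by permutations and reflections of the coordinates, so we may assume that $e^*=(1,t,+)$. By (3.1), choose $r^0\in Z$ and $\varepsilon>0$ with
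$$r^0_1\le t<t+\varepsilon<T_1(r^0),\tag{3.3}$$
and put $\mathcal M=\mathcal M(e^*,\varepsilon)$.

By (3.2) and the covering property, finitely many *nodes* divide each side into open intervals, called *cells*, such that all increments of $p_j$ within a cell belong to $\mathcal M$. We include $\alpha_j$ and $\beta_j$ among the nodes. For $j=1$ we also include $t$ and $t+\varepsilon$.

**Step 2: A potential with oscillation in $\mathcal M$.** Let $\pi_j$ be the step function whose value on each cell is the value of $p_j$ at the midpoint of that cell. Values at nodes play no role. For $r\in Z$ define
$$\Phi(r)=F(r)-\sum_j\int_{\alpha_j}^{r_j}\pi_j,\qquad G_j(r,s)=\int_{r_j}^{s}\big(P_j(r)-\pi_j\big).$$
By (a),
$$\Phi(z)-\Phi(r)\ge\sum_jG_j(r,z_j),\qquad r,z\in Z.\tag{3.4}$$

To each $s\in[\alpha_j,\beta_j]$ we attach an open interval $U_j(s)\ni s$ and an element $0\le L_j(s)\in\mathcal M$.

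- If $s$ is a node, let $U_j(s)$ run between the midpoints of the adjacent cells, and let it be unbounded on a side where there is no cell. Put $L_j(s)=0$.
- If $s$ lies in a cell, choose $a<b$ in that cell so that $U_j(s)=(a,b)$ contains both $s$ and the midpoint. Put $L_j(s)=p_j(b)-p_j(a)$.

By (b), whenever $T_j(r)\in U_j(s)$,
$$P_j(r)-\pi_j\ge-L_j(s)\ \text{ to the left of }s,\qquad P_j(r)-\pi_j\le L_j(s)\ \text{ to the right of }s.\tag{3.5}$$
In particular, $G_j(r,s)\ge-\Delta L_j(s)$. If $s$ lies in a cell, we also have $|P_j(r)-\pi_j|\le L_j(s)$ on that cell.

Choose a finite set $Z_0\subset Z$ such that the boxes $U(z)=\prod_jU_j(z_j)$, $z\in Z_0$, cover $Z$. Put $\mu=\max_{Z_0}\Phi$. For $r\in Z$, take $z\in Z_0$ with $T(r)\in U(z)$. Then (3.4) gives
$$\Phi(r)\le\mu+\Delta\sum_jL_j(z_j).$$
Thus $\Phi-\mu$ is bounded above on $Z$ by an element of $\mathcal M$.

For the lower bound, call a product of nodes and closed cells a *face*. Call a face $S$ *high* if $\Phi-\mu$ is bounded below on $S\cap Z$ by an element of $\mathcal M$. For $r\in Z$, let $S(r)$ be the smallest face containing $T(r)$. Splitting the integral $G_j(r,z_j)$ at $T_j(r)$, we obtain from (3.4) that
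$$\Phi(z)\ge\Phi(r)-2\Delta\sum_jL_j(T_j(r)),\qquad z\in S(r)\cap Z.$$
So $S(r)$ is high if $\Phi(r)=\mu$, and also if $r$ belongs to a high face. The union of the high faces therefore meets $Z$ in a nonempty compact invariant set, which must be $Z$.

There are only finitely many faces. Hence some $0<L\in\mathcal M$ satisfies
$$|\Phi-\mu|\le L\ \text{ on }Z,\qquad L_j(z_j)\le L\ \text{ for all }z\in Z_0\text{ and all }j.\tag{3.6}$$

**Step 3: We may assume that $\mathcal M=O(L)$.** In the first coordinate, let $c$ be the midpoint of the cell with left endpoint $t$. If $z\in Z_0$ and $z_1>t$, then the left endpoint of $U_1(z_1)$ exceeds $t$. Let $s\in(t,c)$ be smaller than all these finitely many endpoints.

By (3.1), there is $r\in Z$ with $T_1(r)<s\le r_1$. Choose $z\in Z_0$ with $T(r)\in U(z)$. Then $z_1\le t$. Since $P_1(r)\le p_1(s)$, (3.5) gives
$$G_1(r,z_1)=\int_{z_1}^{r_1}\big(\pi_1-P_1(r)\big)\ge(s-t)\big(p_1(c)-p_1(s)\big)-\Delta L.$$
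Combining this with (3.4) and (3.6), we get
$$(s-t)\big(p_1(c)-p_1(s)\big)\le(2+d\Delta)L.$$
Thus $p_1(c)-p_1(s)\in O(L)$ for all $s>t$ close to $t$. Enlarge $L$ within $\mathcal M$ so that $L\ge p_1(t+\varepsilon)-p_1(c)$. Every generator of $\mathcal M$ then lies in $O(L)$, so $\mathcal M=O(L)$.

**Step 4: Passage to real functions.** Put
$$\phi=\operatorname{st}\frac{\Phi-\mu}{L},\qquad q_j=\operatorname{st}\frac{p_j-\pi_j}{L}.$$
Then $|\phi|\le1$ on $Z$. By Step 3, $q_j$ is finite and nondecreasing on each cell.

Call a germ $e=(j,s,\pm)$ *singular* if $q_j$ fails to be integrable on $I(e,\varepsilon')$ for all small $\varepsilon'$. In that case $s$ is a node, so there are finitely many singular germs, and $q_j$ tends to $\mp\infty$ along the germ. Let $H_e=\{r:\pm(r_j-s)>0\}$. We claim that
$$T(Z\cap H_e)\subset H_e\quad\text{for every singular germ }e.\tag{3.7}$$

By symmetry, take $e=(j,s,-)$, and suppose that $r\in Z$ and $r_j<s\le T_j(r)$. On the cell ending at $s$, condition (b) and $q_j\to+\infty$ show that the constant $P_j(r)-\pi_j$ exceeds every element of $O(L)$. By (3.5), so does $G_j(r,T_j(r))$. The other terms $G_i(r,T_i(r))$ are bounded below by elements of $O(L)$. So (3.4), with $z=T(r)$, contradicts (3.6). This proves (3.7).

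Choose $\bar r\in Z$ lying in the largest possible number of the sets $H_e$. Let $Z_1$ consist of the points of $Z$ that lie in exactly the same sets $H_e$ as $\bar r$. By (3.7) and maximality, $T(Z_1)\subset Z_1$.

Let $J_j$ be the interval of all $s\in[\alpha_j,\beta_j]$ such that $q_j$ is integrable between $\bar r_j$ and $s$. Integrability fails exactly when the half-space of a singular germ in coordinate $j$ contains one of these two values but not the other. Hence $Z_1=Z\cap\prod_jJ_j$. Define
$$h(r)=\sum_j\int_{\bar r_j}^{r_j}q_j,\qquad\psi(r)=\phi(r)-h(r),\qquad r\in Z_1.$$
The $j$th summand of $h$ is continuous on $J_j$ and tends to $+\infty$ at any endpoint that does not belong to $J_j$. Therefore $h$ is bounded below and has compact sublevel sets in $Z_1$. In particular, $\psi$ is bounded above.

**Step 5: The contradiction.** For $r\in Z_1$ put
$$\gamma(r)=\sum_j\int_{r_j}^{T_j(r)}\operatorname{st}\frac{P_j(r)-p_j(s)}{L}\,ds .$$
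By (b), each of these oriented integrals lies in $[0,+\infty]$. Lemma 2.2 and (3.5) give
$$\operatorname{st}\Big(L^{-1}\sum_jG_j(r,T_j(r))\Big)=h(T(r))-h(r)+\gamma(r).\tag{3.8}$$
So (3.4) yields
$$\psi(T(r))\ge\psi(r)+\gamma(r),\qquad r\in Z_1.\tag{3.9}$$

Next, let $r^n\in Z_1$, $n\ge1$, satisfy $T(r^n)\to z\in Z_1$. For large $n$ we have $T(r^n)\in U(z)$. Then (3.4) and (3.5) give
$$\Phi(z)-\Phi(r^n)\ge\sum_jG_j(r^n,T_j(r^n))-\sum_jL_j(z_j)\,|z_j-T_j(r^n)|.$$
Divide by $L$ and take standard parts. By (3.8) and the continuity of $h$,
$$\psi(z)\ge\limsup_{n\to\infty}\psi(r^n).\tag{3.10}$$

Now take a maximizing sequence $\{r^n\}$ for $\psi$. By (3.9), the points $T(r^n)$ stay in a sublevel set of $h$, so they have a cluster point in $Z_1$. By (3.10), this point maximizes $\psi$. Thus the set $W$ of maximizers is nonempty, and the same argument shows that $\overline{T(W)}\subset W$.

It follows that $\overline{T(W)}$ is a nonempty compact invariant subset of $Z$. By minimality, $Z=Z_1=W$. Hence $\gamma=0$ on $Z$, by (3.9).

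On the other hand, $L\in\mathcal M$. So there are $s_0\in(t,t+\varepsilon)$ and $k\in\mathbb N$ with $L\le k\,(p_1(t+\varepsilon)-p_1(s_0))$. By (3.3) and (b),
$$P_1(r^0)-p_1(s)\ge L/k\qquad\text{for }t<s\le s_0.$$
Therefore $\gamma(r^0)\ge(s_0-t)/k>0$, a contradiction. So $Z$ is a singleton, and its point is fixed by $T$. □

The next lemma turns this into a statement about real functions. The finite set it provides does not depend on those functions.

**Lemma 3.3.** *Let $Q=[-1,1]^d$ and let $\varepsilon:Q\to(0,\infty)$ be arbitrary. There is a nonempty finite set $R\subset Q$ with the following property. Let $p(y)=(p_1(y_1),\dots,p_d(y_d))$, where each $p_j:\mathbb R\to\mathbb R$ is strictly increasing. If $T:R\to Q$ satisfies*
$$\langle p(T(z)),z\rangle\ge\langle p(T(r)),z\rangle,\qquad r,z\in R,\tag{3.11}$$
*then $\|T(r)-r\|<\varepsilon(r)$ for some $r\in R$.*

*Proof.* Suppose that every nonempty finite $R\subset Q$ has a counterexample $(p^R,T^R)$. On the family of these sets, choose an ultrafilter $\mathcal U$ that contains $\{R:r\in R\}$ for each $r\in Q$. Let $\mathbb F$ be the corresponding ultrapower of $\mathbb R$.

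Let $p_j(s)\in\mathbb F$ be the class of $(p_j^R(s))_R$, and let $P(r)\in\mathbb F^d$ be the class of $(p^R(T^R(r)))_R$. Put
$$F(r)=\langle P(r),r\rangle,\qquad T(r)=\lim_{\mathcal U}T^R(r)\in Q.$$
Each $p_j$ is strictly increasing, and (3.11) gives condition (a) of Proposition 3.2. If $s<T_j(r)$, then $s<T_j^R(r)$ for $\mathcal U$-almost all $R$, so $p_j(s)\le P_j(r)$. The other half of (b) is symmetric.

Hence $T$ has a fixed point. This is impossible, because $\|T(r)-r\|\ge\varepsilon(r)$ for every $r\in Q$. □

**Theorem 3.4.** *For every finite set $\mathcal A\subset\mathbb R^d$ there is a constant $K=K(\mathcal A)$ such that, for every separable kernel $f$ and every $\rho\ge0$, each $(\mathcal A,\rho)$-orbit satisfies*
$$\sup_n\|x_n\|\le K\rho .$$

*Proof.* For $r\in Q=[-1,1]^d$, choose $\varepsilon(r)\in(0,1)$ so small that $\|y-r\|<\varepsilon(r)$ implies
$$
\begin{aligned}
&\|y\|>\varepsilon(r)&&\text{if }r\ne0,\\
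&\langle a,y\rangle<-\varepsilon(r)&&\text{for all }a\in\mathcal A\text{ with }\langle a,r\rangle<0.
\end{aligned}\tag{3.12}
$$
Let $R$ be given by Lemma 3.3, and put $K=1/\min_R\varepsilon$.

Suppose that $M=\max_{n\le N}\|x_n\|>K\rho$ for some $N$. The points $x_0,\dots,x_N$ lie in a compact box inside $\operatorname{dom}f$. We can therefore choose strictly increasing functions $p_j$ on $\mathbb R$ with $p(x_n/M)=\nabla f(x_n)$ for $n\le N$.

For $r\ne0$, let $n(r)$ be the **smallest** index that maximizes $\langle\nabla f(x_n),r\rangle$ over $n\le N$. Let $n(0)\le N$ be an index with $\|x_{n(0)}\|=M$. The mapping $T(r)=x_{n(r)}/M$ satisfies (3.11), so $\|T(r)-r\|<\varepsilon(r)$ for some $r\in R$. Since $\|T(0)\|=1$, this $r$ is nonzero.

Put $n=n(r)$, and note that $M\varepsilon(r)>\rho$. The first line of (3.12) gives $\|x_n\|>\rho$, so $x_n$ satisfies (O2). The second line shows that every $a\in\mathcal A$ with $\langle a,x_n\rangle\ge-\rho$ has $\langle a,r\rangle\ge0$. Hence (O2) implies that $n\ge1$ and
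$$\langle\nabla f(x_n),r\rangle\le\max_{k<n}\langle\nabla f(x_k),r\rangle .$$
This contradicts the choice of $n(r)$. □

Translations preserve separability, so Remark 3.1 gives the following.

**Corollary 3.5.** *Let $C_n=\{x:\langle a,x\rangle\le b_{n,a},\ a\in\mathcal A\}$ be polyhedra in $\mathbb R^d$, where $b_{n,a}=+\infty$ is allowed. Let $f$ be a separable kernel, and suppose that*
$$\nabla f(x_{n+1})=(1-\lambda_n)\nabla f(x_n)+\lambda_n\nabla f(P^f_{C_n}x_n),\qquad\lambda_n\in[0,1],$$
*where the projections are assumed to exist in $\operatorname{dom}f$. Then, for every $z\in\mathbb R^d$,*
$$\sup_n\|x_n-z\|\le K(\mathcal A)\max\Big\{\|x_0-z\|,\ \sup_{n,a}\big(\langle a,z\rangle-b_{n,a}\big)\Big\}.$$

Taking $z=0$ and a diagonal quadratic kernel extends the theorem of Stewart and Todd from one projection to products of any length.

**Corollary 3.6.** *Let $V_1,\dots,V_m$ be linear subspaces of $\mathbb R^d$. For a positive diagonal matrix $D$, let $P_i^D$ be the projection onto $V_i$ that is orthogonal for $\langle D\cdot,\cdot\rangle$. Then*
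$$\sup_D\ \sup_{n}\ \sup_{i_1,\dots,i_n}\big\|P^D_{i_n}\cdots P^D_{i_1}\big\|<\infty .$$

The same constant works in continuous time.

**Corollary 3.7.** *Let $f$ be a separable kernel. Let $x:[0,\tau]\to\operatorname{dom}f$ be continuous, with $\|x(0)\|\le\rho$ and $\nabla f(x(\cdot))$ absolutely continuous. If*
$$\tfrac{d}{dt}\nabla f(x(t))\in-N_\rho(x(t))\quad\text{for almost every }t,$$
*then $\|x(t)\|\le K(\mathcal A)\rho$ on $[0,\tau]$.*

*Proof.* Repeat the proof of Theorem 3.4 with $M=\max_t\|x(t)\|$, using the earliest maximizing time $t(r)$ in place of $n(r)$. For the resulting $r\ne0$, (3.12) gives $t(r)>0$. By continuity, $\|x(t)/M-r\|<\varepsilon(r)$ on an interval ending at $t(r)$. On that interval $\langle\nabla f(x(t)),r\rangle$ is nonincreasing, which contradicts the choice of $t(r)$. □

We now return to Banach spaces. Call a kernel $f:X\to\mathbb R$ *asymptotically radial* if
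$$\lim_{\|x\|\to\infty}\frac{\langle\nabla f(x),x\rangle}{\|\nabla f(x)\|\,\|x\|}=1.\tag{3.13}$$
This holds if $f$ is an increasing function of $\|x\|$. It also holds if $f(x)/\|x\|^p$ has a positive finite limit at infinity for some $p>1$. Indeed, fix $\theta\in(0,1)$. In either case, for large $\|x\|$ we have $f(y)\le f(x)$ whenever $\|y\|=\theta\|x\|$. Convexity then gives $\theta\|x\|\|\nabla f(x)\|\le\langle\nabla f(x),x\rangle$.

**Theorem 3.8.** *Let $X$ be reflexive and strictly convex. Let $f:X\to\mathbb R$ be an asymptotically radial kernel that is strongly coercive and bounded on bounded sets. Then every $(\mathcal A,\rho)$-orbit that satisfies (O2) for all large $n$ is bounded.*

*Proof.* Write $\xi_n=\nabla f(x_n)$. By (O2), all the $\xi_n$ lie in one finite-dimensional subspace of $X^*$. Strong coercivity and boundedness on bounded sets imply that, along any subsequence, $\|x_n\|\to\infty$ if and only if $\|\xi_n\|\to\infty$.

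Suppose that the orbit is unbounded. Choose indices $n_k$ such that
$$M_k:=\|\xi_{n_k}\|=\max_{n\le n_k}\|\xi_n\|\to\infty,\qquad\xi_{n_k}/M_k\to w.$$
By reflexivity there is a unit vector $r\in X$ with $\langle w,r\rangle=1$.

Let $m_k$ be the smallest index that maximizes $\langle\xi_m,r\rangle$ over $m\le n_k$. After passing to a subsequence, $\xi_{m_k}/M_k\to w'$ in norm, where $\|w'\|=\langle w',r\rangle=1$. Hence $\|x_{m_k}\|\to\infty$, and we may assume that $x_{m_k}/\|x_{m_k}\|\rightharpoonup r'$. By (3.13), $\langle w',r'\rangle=1$. Since $\|r'\|\le1$, strict convexity gives $r'=r$.

Thus $\langle a,x_{m_k}\rangle\to-\infty$ for each $a\in\mathcal A$ with $\langle a,r\rangle<0$. For large $k$, condition (O2) now yields
$$\langle\xi_{m_k},r\rangle\le\max_{m<m_k}\langle\xi_m,r\rangle .$$
This contradicts the choice of $m_k$. □

## 4. Application to Equilibrium Problems without a Common Solution

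Consider (1.1) with the following polyhedral data.

**(D1)** $C$ is a polyhedron and $g_i(x,y)=\varphi_i(y)-\varphi_i(x)$ for $i=1,\dots,N$. Each $\varphi_i$ is a maximum of finitely many continuous affine functions and is bounded below on $C$.

**(D2)** Each of the finitely many mappings $S_j$ and $R_s$ is the Bregman projection onto a polyhedron.

Thus $R_s$ is the forward-backward operator of the zero mapping and a normal cone. Each individual problem is solvable, but their solution sets need not meet.

**Theorem 4.1.** *Assume (H), (D1) and (D2). Let $\{x_n\}$ be generated by (1.1), with arbitrary step sizes $\lambda_n>0$ and arbitrary weights in the dual averages.*

(i) *If $X=\mathbb R^d$ and $f$ is separable, then*
$$\sup_n\|x_n\|\le K'\max\{1,\|x_0\|,\|x_1\|,\|v\|\},$$
*where $K'$ depends only on the polyhedra and the functions $\varphi_i$.*

(ii) *If $X$ is strictly convex and $f$ is asymptotically radial, then $\{x_n\}$ is bounded.*

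*Proof.* By the definition of $\Gamma_{n,i}$, the vector $\nabla f(\theta_n)-\lambda_nw_n^i-\nabla f(y_n^i)$ is normal to $\Gamma_{n,i}$ at $y_n^i$. Since $w_n^i\in\partial\varphi_i(y_n^i)$, the point $y_n^i$ also solves the second minimization problem in (1.1). Hence $u_n^i=y_n^i$.

Let $\mathcal A$ consist of the normals of all the polyhedra and the slopes of all the affine pieces. If the piece $\langle a,\cdot\rangle-c$ of $\varphi_i$ is active at $y\in C$, then
$$\langle a,y\rangle\ge c+\inf_C\varphi_i.$$
Choose $\rho_0\ge0$ so that these finitely many lower bounds, and all right-hand sides of the polyhedra, are at least $-\rho_0$. Put $\rho=\max\{\rho_0,\|x_0\|,\|x_1\|,\|v\|\}$.

List $v,x_0,x_1$, followed by all the points computed in (1.1) in the order of their computation. By Lemma 2.1 and Remark 3.1, this is an $(\mathcal A,\rho)$-orbit, and every term after the third satisfies (O2). Now apply Theorems 3.4 and 3.8. □

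**Remark 4.2.** Our results compare with earlier work as follows.

(i) For polyhedral data and the two classes of kernels above, Theorem 4.1 gives boundedness without the common solution assumed in [2].

(ii) Corollary 3.5 contains the boundedness theorems of [1, 11] and the uniform bound of [15, 16] as special cases. Theorem 3.8 covers $f=\|\cdot\|^p/p$, $1<p<\infty$, in every smooth, strictly convex reflexive space.

(iii) The uniformity does not extend even to all quadratic kernels. For $f(x)=(x_1+\tau x_2)^2+x_2^2$, the projection of $(0,1)$ onto $\{x_2=0\}$ is $(\tau,0)$.

(iv) We do not treat over-relaxation, which the Hilbert space results [5, 6] allow.

## 5. A Divergent Example

The following example shows that (H) alone does not imply boundedness. It also shows that strict convexity of $X$ cannot be omitted from Theorem 3.8.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,w\rangle=\operatorname{Re}(u\bar w)$. For $N\in\{3,4\}$, put $\zeta=e^{2\pi i/N}$ and
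$$H_n=\{x:\langle i\zeta^n,x\rangle\ge1\}.$$
These are $N$ half-planes with empty intersection. *There is a $C^\infty$ kernel $f$ satisfying (H) for which a sequence of cyclic Bregman projections onto them tends to infinity. For $N=3$, this sequence is also generated by (1.2). For $N=4$, the kernel is asymptotically radial for the $\ell^1$ norm.*

*The orbit.* Let $\kappa=\tan(\pi/N)\ge1$ and $\sigma=1/\sin(2\pi/N)$. For $n\ge10$, define
$$x_n=\zeta^n(n-\kappa+i),\qquad\xi_n=\zeta^n\big(n+i(\kappa n+\sigma)\big).$$
The half-angle formulas give
$$\xi_n=\zeta^{n+1}\big(n+1-i(\kappa(n+1)-\sigma)\big),\tag{5.1}$$
and hence
$$\xi_{n+1}-\xi_n=2\kappa(n+1)\,i\zeta^{n+1}.$$
Also, $x_{n+1}$ lies on the boundary of $H_{n+1}$. Therefore $x_{n+1}=P^f_{H_{n+1}}x_n$ for every kernel $f$ that satisfies $\nabla f(x_n)=\xi_n$ for all $n$. Clearly $|x_n|\to\infty$.

*Interpolation inequalities.* Put $\ell_n(\xi)=\langle x_n,\xi\rangle-n^2/2$ and $\delta_{mn}=\ell_m(\xi_m)-\ell_n(\xi_m)$. Since $\langle x_m,\xi_m\rangle=m^2+\sigma$, there are three cases modulo $N$.

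- If $n\equiv m$, then $\langle x_n,\xi_m\rangle=nm+\sigma$, so $\delta_{mn}=(m-n)^2/2$.
- If $n\equiv m+1$, then (5.1) gives $\langle x_n,\xi_m\rangle=(n-2\kappa)(m+1)+\sigma$, so $\delta_{mn}\ge(n-m-1)^2/2+m+1$.
- Otherwise $\langle\zeta^n,\xi_m\rangle\le-m$. As $|\xi_m|\le3m$ and $n-\kappa\ge3$, we get $\langle x_n,\xi_m\rangle\le0$, so $\delta_{mn}\ge(m^2+n^2)/2$.

Let $d_{mn}=|m-n|$ in the first case and $d_{mn}=m+n$ in the other two. Then
$$\delta_{mn}\ge d_{mn}/2,\qquad|x_m-x_n|\le3d_{mn},\qquad|\xi_m-\xi_n|\le3d_{mn}.\tag{5.2}$$

*The kernel.* Let $h(\xi)=\frac1{24}\sqrt{1+|\xi|^2}$, and let $h_n$ be the affine function tangent to $h$ at $\xi_n$. Put
$$G=\sup_{n\ge10}(\ell_n-h_n).$$
This is a finite convex function, because $|x_n|\le n$.

Let $m\ne n$. By (5.2), the affine function $(\ell_m-h_m)-(\ell_n-h_n)$ is at least $d_{mn}/4$ at $\xi_m$, and its gradient has length at most $4d_{mn}$. Hence $G=\ell_m-h_m$ on the disc of radius $1/16$ about $\xi_m$.

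Let $\eta$ be a smooth even probability density supported in the disc of radius $1/32$, and put $g=G*\eta+h$. Then $g$ is $C^\infty$, its Hessian is positive definite, and $\nabla g(\xi_m)=x_m$. Uniformly in $n$,
$$(\ell_n-h_n)(\xi)=n\langle\zeta^n,\xi\rangle-n^2/2+O(1+|\xi|).$$
It follows that
$$g(\xi)=\tfrac12\Big(\max_l\langle\zeta^l,\xi\rangle\Big)^2+O(1+|\xi|),\tag{5.3}$$
so $g$ is strongly coercive.

Consequently $f=g^*$ is finite, strongly coercive and $C^\infty$, with positive definite Hessian (see [14, Section 26]). In finite dimensions these properties imply (H). Moreover, $\nabla f(x_n)=\xi_n$, as required.

*The two cases.* For $N=3$ we have $x_n\in H_n$ and
$$\langle i\zeta^{n+2},x_n\rangle=\tfrac{\sqrt3}{2}(n-\kappa)-\tfrac12>1.$$
Thus $H_{n+1}$ is the only half-plane that does not contain $x_n$. Every rule that selects a violated half-plane, including (1.2), therefore produces this divergent sequence.

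For $N=4$, (5.3) gives $f(x)/\|x\|_1^2\to1/2$. So (3.13) holds for the $\ell^1$ norm. □

## 6. Conclusion

For polyhedral data in $\mathbb R^d$, separability of the kernel keeps Bregman projections bounded without any common solution, and one bound serves all separable kernels. Under (H), asymptotically radial kernels also give bounded orbits in strictly convex reflexive spaces, whereas (H) alone permits divergence in the plane. The constant $K(\mathcal A)$ comes from an ultrafilter argument, and we have no explicit estimate for it.

## References

1. R. Aharoni, P. Duchet and B. Wajnryb, *Successive projections on hyperplanes*, J. Math. Anal. Appl., 103 (1984), pp. 134-138.
2. B. Ali and A.A. Alasan, *Modified inertial subgradient extragradient-type algorithm for zeros and fixed point problems in Banach spaces*, Sahand Commun. Math. Anal., 24 (2027), pp. 45-82.
3. E. Amaldi and R. Hauser, *Boundedness theorems for the relaxation method*, Math. Oper. Res., 30 (2005), pp. 939-955.
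4. H.H. Bauschke and J.M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal., 4 (1997), pp. 27-67.
5. H.H. Bauschke and T.T. Tung, *On a result by Meshulam*, preprint, (2025).
6. H.H. Bauschke and T.T. Tung, *Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces*, arXiv:2602.00544, (2026).
7. H.D. Block and S.A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., 26 (1970), pp. 229-235.
8. L.M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 200-217.
9. G. Craciun, *Toric differential inclusions and a proof of the global attractor conjecture*, arXiv:1501.02860, (2015).
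10. W.A. Kirk, *A fixed point theorem for mappings which do not increase distances*, Amer. Math. Monthly, 72 (1965), pp. 1004-1006.
11. R. Meshulam, *On products of contractions*, Discrete Math., 154 (1996), pp. 307-310.
12. OpenAI, *Boundedness and persistence of weakly reversible mass-action systems*, preprint, github.com/openai/math, (2026). Cited from memory; details not verified.
13. D. Reem and Y. Censor, *On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging*, arXiv:2607.25797, (2026).
14. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, (1970).
15. G.W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189-193.
16. M.J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006-1018.
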